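# Planning with delayed feedback in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** Known planners for general Markov decision processes with an observation delay of $k$ steps take time exponential in $k$, even in two-state environments. We show that near-optimal planning does not require this. For any fixed number of states and any fixed accuracy, a near-optimal policy can be computed in time $k^{O(1)}\exp(\mathrm{polylog}(H/k))$, where $H$ is the effective horizon. The result holds for every delay and arbitrary stochastic dynamics. It rests on a continuity theorem: lengthening the delay by a fraction $\eta$ lowers the optimal value by at most $\sqrt\eta$ times a polylogarithmic factor. We also resolve a question of Walsh, Nouri, Li and Littman about environments with few reachable beliefs. A bounded number of beliefs permits quasi-polynomial planning in state spaces of any size, whereas a linear number leaves the problem NP-hard.

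**Keywords** Delayed feedback · Markov decision processes · Approximation schemes

## 1 Introduction

A controller that communicates over a network, or that passes its sensor data through a large model, acts on old information. Measured in control steps, the lag can be long, and it grows whenever the control rate is raised. The classical remedy is to plan over the last observation together with all actions issued since [1,4,14]. Each additional step of delay then multiplies the size of the problem by the number of actions.

Walsh, Nouri, Li and Littman [20] asked when this growth can be avoided. They showed that an exact undelayed model can need exponentially many states even if the environment has two, and that planning is NP-hard in general. They gave an efficient planner for nearly deterministic environments, and asked whether other structure, such as a small set of reachable beliefs, would also suffice. The statistical side of the problem is now well understood [5,15], but the minimax-optimal learner of Lee and Jamieson [15] still takes time exponential in the delay.

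We remove the exponential dependence for every fixed number of states. To our knowledge, this is the first approximation scheme for delayed environments that is subexponential in the delay and horizon without restricting the dynamics. Its correctness follows from a structural fact: a small environment cannot make the optimal value depend sharply on the delay, unless the horizon is enormous.

Section 2 gives definitions. Section 3 reviews earlier strategies and presents our algorithm. Section 4 contains the guarantees, including those for variable delays and small belief sets. Section 5 shows that the horizon cannot be eliminated from the continuity theorem.

## 2 Definitions

A finite *constant-delay MDP* (CDMDP) is a tuple $\langle S,A,P,R,\gamma,k\rangle$ with transition probabilities $P(s,a,s')$, rewards $R(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and delay $k\ge1$. The action $a_t$ may depend on the states up to $s_{t-k}$, on earlier actions, and on private randomness. The *return* of a policy is
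$$(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t)\in[0,1],$$
and all errors are additive on this scale. The *horizon* is $H=1/(1-\gamma)$. We often use
$$\frac1{1-\gamma^t}\le 1+\frac Ht\qquad(t>0).\tag{1}$$

We call $s_{-k},\dots,s_0$ the *preamble*. With a *known start*, these states all equal a given state. Alternatively, as in the planning problem of [20], they are generated from a given *information state* $(s_{-k},a_{-k},\dots,a_{-1})$. Both cases are allowed unless we say otherwise.

Let $V_k$ be the optimal return. Let $V_{k+j}$ be the optimal return when $s_1,s_2,\dots$ are delayed by $k+j$ steps and the preamble arrives on its original schedule. With a known start, this is simply the optimal return for delay $k+j$.

It is convenient to build the discount and rewards into the dynamics. Add absorbing states $\top$ and $\bot$, and put $n=|S|+2$. For $s,s'\in S$ define
$$P_a(s,s')=\gamma P(s,a,s'),\quad P_a(s,\top)=(1-\gamma)R(s,a),\quad P_a(s,\bot)=(1-\gamma)(1-R(s,a)).$$
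If these matrices are used from time 0 on, the return is the probability of reaching $\top$. We call actions *letters* and action sequences *words*. The matrix $P_w$ is the product of the matrices of the letters of $w$. Inequalities between vectors or matrices are entrywise.

Suppose a word is chosen without looking at any state it produces. Given the states at its two ends, the states in between have a fixed conditional law. An agent that sees only the ends can draw substitutes from this law and pass them to a policy. The joint law of the actions and end states is then the same as if the policy had seen the true states. We call this *bridging*.

## 3 Strategies for planning with long delays

### 3.1 Solution 1: The augmented approach

A CDMDP is equivalent to an ordinary MDP on $S\times A^k$ [14], which can be solved exactly in time exponential in $k$. Derman, Dalal and Mannor [6] showed that, under execution delay, non-stationary Markov policies suffice for optimality. This does not provide an efficient way to find one.

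### 3.2 Solution 2: Predicting the current state

Model Based Simulation [20] acts on a prediction of the current state. If every transition has an outcome of probability at least $1-\delta$, its value estimate has error at most $\gamma\delta H$ on our scale. Lee, Kim and Han [16] merge information states with similar beliefs. Their abstraction is exact for deterministic dynamics, and otherwise its error depends on a transition discrepancy that need not be small. Other bounds on the cost of delay require Lipschitz assumptions [17,21].

### 3.3 Other related methods

Quasi-polynomial planners are known for POMDPs with informative observations [7,9]. They do not help here, because the natural POMDP encoding of a CDMDP has $|S|^{k+1}$ hidden states.

Committing to chunks of actions is a common response to latency in robotics [2]. Zhu et al. [22] analyze it under an assumed bound on the loss caused by delay. Our analysis proves a bound of this general kind for every small environment.

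Two ideas from other areas inform the proof. In qualitative games, replacing blocks of moves by longer equivalent blocks shows that bounded lookahead suffices [12], and such results transfer to delayed control [8]. In the coin problem, branching programs of constant width amplify a small bias by only a polylogarithmic factor [3,19]. Neither result applies directly. Stochastic words are only approximately equivalent, and an optimal delayed controller may have exponential width.

### 3.4 Solution 3: A new approach, Chunked Augmentation (CA)

CA divides the delay into $d$ chunks and remembers only a rounded transition matrix for each. The number $d$ depends on the delay only through $H/k$, and only polylogarithmically. A dictionary of representative chunks is built by the trimming method used in knapsack approximation [13]. In Algorithm 1, $c'$ is a sufficiently large absolute integer constant and
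$$\ell=\left\lceil\log_2\frac{4(1+H/k)}{\epsilon}\right\rceil .$$

**Algorithm 1** Chunked Augmentation

1. Input: a CDMDP, its preamble, and $\epsilon\in(0,1)$.
2. Set $d_0=\lceil\epsilon^{-2}(n\ell)^{c'n^4}\rceil$, $b=\lceil k/d_0\rceil$, $d=\lceil k/b\rceil$ and $\rho=\epsilon/(4(1+H/b))$.
3. Let $\mathcal W_0$ contain the empty word. For $t=1,\dots,b$, place the matrices $P_{wa}$, for $w\in\mathcal W_{t-1}$ and $a\in A$, in a grid of side $\rho/(2nb)$. Form $\mathcal W_t$ by keeping one word per occupied cell.
4. Thin $\mathcal W_b$ in the same way with a grid of side $\rho/(2n)$. Call the result $\mathcal W$.
5. Maximize the probability of reaching $\top$ in the MDP with states $(z,w_1,\dots,w_d)$, where $w_i\in\mathcal W$. Its action $w\in\mathcal W$ leads to $(z',w_2,\dots,w_d,w)$ with $z'\sim P_{w_1}(z,\cdot)$.
6. Plan the first $db$ letters by backward induction, using the states given in the proof of Theorem 2. Afterwards, follow the policy of Step 5.

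## 4 Theoretical analysis of long delays

### 4.1 Planning results I: the general case

Chunking makes the agent react slightly later than it could. Our first theorem bounds the cost of doing so.

**Theorem 1** *There is an absolute constant $c$ such that, for every finite CDMDP and every $1\le j\le k$,*
$$0\le V_k-V_{k+j}\le\sqrt{j/k}\;L^{cn^4},\qquad L=\left\lceil\log_2\Big(4+\frac{k+H}{j}\Big)\right\rceil .$$

The proof is in Appendix A. An agent with the longer delay imitates one with the shorter delay by acting more slowly. It needs no "wait" action, because every long word has a part that can be repeated while inflating the non-negligible transition probabilities by only a polylogarithmic factor. Repeating at a few random places per delay window perturbs the law of that window by about $\sqrt{j/k}$.

Adding these perturbations over $H/k$ windows would be useless for long horizons. The main step shows that the optimal value cannot drift through many small increments. Its distance from a short, fixed list of levels is always controlled by its own fluctuation. A convex potential then bounds the total loss.

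**Theorem 2** *CA computes a policy with return at least $V_k-\epsilon$, and a number within $\epsilon$ of $V_k$, in time*
$$\mathrm{poly}(\text{input size})\cdot k^{O(n^2)}\cdot2^{\beta},\qquad \beta=\epsilon^{-2}(n\ell)^{O(n^4)}.$$
*After the first $2k$ steps, the policy's working memory consists of $\beta$ bits and a counter modulo $b$.*

*Proof* Split the actions into words $w_1,w_2,\dots$ of length $b$, and let $z_i=s_{ib}$. Call a policy *chunked* if it chooses the letters before time $db$ from the preamble states seen so far, and chooses $w_{i+d+1}$ from the preamble and $z_1,\dots,z_i$. Since $db\ge k$, such policies respect the delay. Let $V^\flat$ be their best return.

*Cost of chunking.* If $b=1$, then $V^\flat=V_k$. Suppose $b>1$, so that $k>d_0$ and $2b\le4k/d_0\le k$. Since $db<k+b$, a policy for delay $k+2b$ uses only the preamble before time $db$, and uses no state later than $s_{ib}$ during $w_{i+d+1}$. Bridging turns it into a chunked policy. Theorem 1 with $j=2b$ gives
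$$V_k-V^\flat\le V_k-V_{k+2b}\le 2d_0^{-1/2}(\ell+\log_2d_0)^{cn^4}\le\epsilon/2,\tag{2}$$
provided $c'$ is large enough.

*Cost of rounding.* Assign each word $w$ of length at most $b$ a representative $\bar w\in\mathcal W_{|w|}$ recursively: $\overline{wa}$ is the word kept in the cell of $P_{\bar wa}$. For $|w|=b$, let the *label* $[w]\in\mathcal W$ be the word kept in the coarse cell of $P_{\bar w}$. Words in $\mathcal W$ are their own labels.

Use the largest $\ell_1$-norm of a row as the matrix norm. Right multiplication by a stochastic matrix does not increase it. Hence $\|P_w-P_{\bar w}\|\le|w|\rho/(2b)$ and $\|P_w-P_{[w]}\|\le\rho$.

Form a rounded model by replacing each $P_w$ with $P_{[w]}$. Couple the two models chunk by chunk until absorption. By (1), the return of any chunked policy changes by at most $\rho/(1-\gamma^b)\le\epsilon/4$. An optimal chunked policy of the rounded model therefore has true return at least $V^\flat-\epsilon/2\ge V_k-\epsilon$. The optimal value of that model is also within $\epsilon$ of $V_k$.

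*Solving the rounded model.* At time $t<db$, a Markov state consists of $t$, the latest preamble state seen, the labels of the completed chunks, and the representative of the unfinished chunk. At time $(i+d)b$, it is $(z_i,[w_{i+1}],\dots,[w_{i+d}])$. Step 5 solves the second part by linear programming [18], and Step 6 solves the first.

Finally,
$$|\mathcal W_t|\le(1+2nb/\rho)^{n^2},\qquad |\mathcal W|\le(1+2n/\rho)^{n^2},\qquad 1/\rho\le d_02^\ell,\qquad d\le d_0.$$
All matrix entries have bit length polynomial in $b$ and the input size. The time and memory bounds follow. □

**Corollary 1** *For fixed $|S|$ and $\epsilon$, near-optimal planning takes time quasi-polynomial in $k$ and $H$. It takes polynomial time if $H\le k(\log k)^{O(1)}$.*

Raising the control rate scales $k$ and $H$ together, so it leaves the bound $\beta$ unchanged. The theorems also cover variable delay, or jitter.

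**Corollary 2** *Suppose the start is known, and each state arrives with its timestamp between $k$ and $k+j\le2k$ steps late, on a schedule independent of the trajectory. Then CA, run for delay $k+j$, is within $\epsilon+\sqrt{j/k}\,L^{cn^4}$ of the best policy that knows the schedule in advance.*

*Proof* A policy for delay $k+j$ can be executed under every such schedule, and no policy earns more than $V_k$. □

### 4.2 Planning results II: few beliefs

A *reachable belief* is the distribution of the state after some action sequence from some state. Walsh et al. [20, Sect. 6] asked whether having few such beliefs lets a planner avoid the exponential expansion. The answer depends on how few there are. Our positive result needs only that the beliefs be mixtures of a few distributions.

**Theorem 3** *Suppose the start is known and we are given a factorization*
$$P(s,a,\cdot)=\sum_{z=1}^r\psi(s,a,z)\,\nu_z,$$
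*where each $\nu_z$ and each $\psi(s,a,\cdot)$ is a probability distribution. Then an $\epsilon$-optimal policy can be computed in time $\mathrm{poly}(\text{input size})\cdot k^{O(r^2)}(2|A|)^\beta$, where $\beta$ is as in Theorem 2 with $n=r+3$. In particular, this holds for any $|S|$ if there are at most $r$ reachable beliefs.*

*Proof* Generate each transition by drawing $z_{t+1}\sim\psi(s_t,a_t,\cdot)$ and then $s_{t+1}\sim\nu_{z_{t+1}}$. Add a latent state $z_0$ with $\nu_{z_0}$ concentrated on $s_0$. Define an MDP on the $r+1$ latent states by
$$P^\circ(z,a,z')=\sum_s\nu_z(s)\psi(s,a,z'),\qquad R^\circ(z,a)=\sum_s\nu_z(s)R(s,a),$$
and denote its values by $V^\circ$. We claim that $V_k^\circ\le V_k\le V_{k-1}^\circ$ for $k\ge2$.

For the first inequality, an agent in the original MDP draws $z_i$ with probability proportional to $\psi(s_{i-1},a_{i-1},z_i)\nu_{z_i}(s_i)$ and runs a latent policy. For the second, an agent in the latent MDP draws $s_i$ with probability proportional to $\nu_{z_i}(s_i)\psi(s_i,a_i,z_{i+1})$ and runs an original policy. With delay $k-1$, it can do this for all $i\le t-k$ by time $t$. Both constructions reproduce the joint law of the two-step process. They preserve the return because $s_t$ has law $\nu_{z_t}$ given $z_t$ and $a_t$.

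If $k=1$, solve the augmented MDP. Otherwise compute $d_0$ for the latent MDP with delay $k-1$ and accuracy $\epsilon$. If $k-1\le d_0$, again solve the augmented MDP, which has $|S||A|^k$ states. If $k-1>d_0$, then (2) and monotonicity in the delay give $V^\circ_{k-1}-V^\circ_k\le\epsilon/2$. In that case, run CA on the latent MDP with delay $k$ and accuracy $\epsilon/2$, and apply the first construction.

For the last assertion, take the $\nu_z$ to be the distinct distributions $P(s,a,\cdot)$. □

Polynomially many beliefs are not enough. The next theorem, proved in Appendix B, also shows that the dependence on $|S|$ in Theorem 2 cannot be made polynomial unless P = NP.

**Theorem 4** *Approximating $V_k$ within $1/10$ is NP-hard, even with two actions, a known start, $k,H=O(|S|)$, and at most $3|S|$ reachable beliefs.*

## 5 An environment that is sensitive to delay

One might hope for a version of Theorem 1 that does not involve the horizon. The following example rules this out. A relative increase in delay of order $1/\log(H/k)$ can cause a constant loss.

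**Theorem 5** *For all integers $k\ge2$ and $r\ge2^9$, there is a five-state CDMDP with a known start and $H=100rk$ such that $V_k-V_{k+j}>1/4$ whenever $j\ge9k/\log_2r$.*

*Proof* The states are *idle* (the start), two bit states 0 and 1, and absorbing states *win* and *lose*. The reward is 1 in *win* and 0 elsewhere. The actions are as follows.

- *Draw* moves from any non-absorbing state to a uniform bit.
- *Wait* preserves a bit with probability $r^{-1/k}$ and otherwise moves to *idle*.
- *Guess 0* and *guess 1* move from a bit to *win* if correct and to *lose* if not.

Waiting and guessing leave *idle* unchanged.

With delay $k$, repeatedly draw, wait $k$ times, and guess the bit that has just been reported. This policy never loses, and it wins after an expected $r(k+2)\le2rk$ steps. Hence $V_k\ge1-2rk/H=0.98$.

With delay $k+j$, a guess at an unreported bit is as likely to lose as to win. Such guesses contribute at most $1/2$ to the return. A guess at a reported bit requires a draw followed by $k+j$ waits. These waits are chosen before any outcome of the draw is seen, so the bit survives them with probability $r^{-1-j/k}$. Such draws are more than $k$ steps apart. By (1), their total contribution is at most
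$$(1+H/k)\,r^{-1-j/k}\le101\,r^{-j/k}<0.2 .$$
Thus $V_{k+j}<0.7$. □

## 6 Conclusions and future work

For a fixed number of states and fixed accuracy, the exponential cost of delay can be avoided. Near-optimal control needs only polylogarithmically many rounded matrices in place of the queue of pending actions, and a policy can be found in quasi-polynomial time. The time bound extends to large environments whose beliefs are mixtures of a bounded number of distributions.

The constants in our analysis are far too large for direct use, and we have not tested CA empirically. We do not know whether the exponent $n^4$ or the square root in Theorem 1 is necessary. It also remains open whether polynomial time is possible for fixed $|S|$ and $\epsilon$ at all polynomial horizons.

## A Appendix: Proof of Theorem 1

The lower bound is immediate, since an agent may ignore information. For the upper bound, we use the following parameters, which are local to this appendix:
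$$\tau=2^{-L},\qquad N=(L+1)^{n^2},\qquad C(\lambda)=3(6\lambda N)^n,\qquad C_0=C(4).$$
Let $m_*$ be the least power of two that is at least $16C_0^2L$, and let $C_1=C(16m_*N)$.

Call a quantity *moderate* if it is at most $L^{O(n^4)}$, with an absolute implied constant. Since $L\ge3$, the numbers $N$, $C_0$ and $m_*$ are $L^{O(n^3)}$, and $C_1$ is moderate. The theorem is trivial if $k/j$ is moderate.

Set $b=\max(j,N)$ and $K=k-2b$. By the last remark, we may assume $k\ge16bm_*N$. Let $D$ be the largest power of two with $4Db\le K$, and put $M=10LD$. Then
$$4Db\le K<8Db,\qquad m_*N\le\frac{k}{16b}<D\le2^L .$$

### A.1 The chunk game

A *chunk* is now a word with length in $[b,2b)$. Any word of length at least $b$ can be cut into chunks. A *position* $(s,q)$ consists of a state and a list of at most $9D$ chunks. Play proceeds as follows.

- If the chunks of $q$ after the first have total length at least $K$, the first chunk $w$ is *executed*. It is removed, and $s$ is replaced by a sample from $P_w(s,\cdot)$.
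- Otherwise the agent appends a chunk. In this case $q$ had at most $8D$ chunks, so the result is again a position.

The payoff is the probability of reaching $\top$. Number the chunks $w_1,w_2,\dots$, beginning with those in $q$. Let $z_0=s$, and let $z_i$ be the state after $w_i$. When choosing $w_p$, the agent knows $z_0$ and those $z_i$ with
$$|w_{i+1}\cdots w_{p-1}|\ge K.\tag{3}$$
In that case more than $2D$ chunks lie between $w_i$ and $w_p$.

The game is a finite MDP in which every strategy reaches $\top$ or $\bot$ almost surely. It has an optimal value function $U$ and an optimal deterministic stationary strategy $\pi$ [18]. Let $W_i$ be the value of the position after $i$ executions. Under $\pi$, appending a chunk does not change $U$, and $(W_i)$ is a martingale in $[0,1]$.

**Lemma 1** *There is a deterministic strategy $\pi_0$ with payoff at least $V_k$ that starts from $z_0=s_0$ and the empty list, and has the following form. Its first $9D$ chunks have length $b$ and are written letter by letter. The letter at time $t$ depends only on preamble states up to $s_{t-k}$ and on the $z_i$, $i\ge1$, allowed by (3). All later chunks are chosen by $\pi$.*

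*Proof* Run an optimal policy for delay $k$, grouping its letters into chunks of length $b$. During $w_p$ it needs states only up to time $pb-1-k$. Any such state outside the preamble is produced by a chunk $w_i$ with $(p-1-i)b\ge k-2b=K$. It can therefore be supplied by bridging.

After $9Db\ge k$ letters, the whole preamble has been seen. From then on the policy is an ordinary strategy of the game, so switching to $\pi$ does not lower the payoff. Finally, fix the private randomness at its best value. □

### A.2 Stretching a word

The *type* of $p\in[0,1]$ is $\lceil\log_2\max(p,\tau)\rceil$. There are $L+1$ types, and numbers $p,p'$ of the same type satisfy $p\le2p'+\tau$. Types of vectors and matrices are taken entrywise, so there are at most $N$ matrix types.

We use the following fact about distributions on $n$ points:
$$\text{if }\mu\le a(\nu+\eta\mathbf 1),\text{ then some distribution }\nu'\le(a+1)\nu\text{ has }\mathrm{TV}(\mu,\nu')\le an\eta.\tag{4}$$
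Indeed, $\min(\mu,a\nu)$ has mass $1-\alpha$ with $\alpha\le\min(1,an\eta)$, and we can take $\nu'=\min(\mu,a\nu)+\alpha\nu$.

**Lemma 2** *Let $v$ be a concatenation of $g\ge1$ chunks, and let $\lambda$ be a positive integer. One can insert at least $\lambda gb$ letters at one place in $v$, obtaining a word $v^+$, so that:*

*(a) some stochastic matrix $Q_v\le C(\lambda)P_v$ has every row within total variation $n^3C(\lambda)\tau$ of the corresponding row of $P_{v^+}$;*

*(b) the decision to insert, and the inserted letters, depend only on $g$, $\lambda$ and the preceding letters of $v$.*

*Proof* Let $h=\lfloor gb/N\rfloor\ge gb/(2N)$. Among the prefixes of $v$ of lengths $0,h,\dots,Nh$, two have matrices of the same type. Let $xy$ be the first of these prefixes that repeats the type of an earlier one, $x$. Write $v=xyu$ and insert $2\lambda N$ copies of $y$ after $xy$. This adds at least $\lambda gb$ letters and satisfies (b). We have $v^+=xy^mu$ with $m\le3\lambda N$.

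We first show that
$$P_y^m\le\sum_{i=0}^{n-1}m^iP_y^i.$$
Erasing loops from an $m$-step path leaves a path with the same endpoints and $i\le n-1$ transitions, made at increasing times. There are at most $m^i$ choices of times. The probability of making specified transitions at specified times is at most the product of their transition probabilities. A union bound gives the inequality.

Let $J$ be the all-ones matrix, so that $JY\le nJ$ for every stochastic $Y$. From $P_xP_y\le2P_x+\tau J$ we obtain $P_xP_y^i\le2P_xP_y^{i-1}+n\tau J$. By induction, $P_xP_y^i\le2^i(P_x+n\tau J)$. Also $P_x\le2P_{xy}+\tau J$. Together these give
$$P_xP_y^m\le2(2m)^n(P_{xy}+n\tau J).$$
Multiplying by $P_u$ yields $P_{v^+}\le2(6\lambda N)^n(P_v+n^2\tau J)$. Apply (4) to each row. □

### A.3 Emulating a strategy

An *emulator* runs $\pi$ or $\pi_0$ on *virtual* states $z_i$, and sends modified chunks to the *real* environment. Group the chunks that the strategy appends into *stages* of $D$ chunks. A *schedule* assigns to stage $t$ a number $g_t$ that is zero or a divisor of $D$.

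If $g_t>0$, divide the stage into $D/g_t$ blocks of $g_t$ chunks. The emulator privately picks one block $v$ uniformly at random and sends $v^+$, given by Lemma 2 with $\lambda=4$. Inserted letters are sent with the chunk that contains the preceding letter. The virtual end state of $v$ is drawn from the appropriate row of $Q_v$, maximally coupled with the real end state of $v^+$. The virtual states inside $v$ are drawn by bridging for $v$.

All other chunks are sent unchanged, and their real end states serve as the virtual ones. If a coupling fails, the emulator *derails*. It then generates all further virtual states privately, with the same laws.

We regard each virtual state as generated as soon as the real states it needs have occurred, although it is consulted only later. Let $\mathbb Q$ be the law of the virtual path, and let $\mathbb P$ be its law when the strategy is played without modification. For $\pi_0$, the path includes the preamble.

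**Lemma 3**

*(a) Suppose $4bg_{t+1}\ge K'-K+2b\max(g_t-1,0)$ for all $t$. Whenever the strategy consults a virtual state from a stage, the real states needed to compute it are at least $K'$ letters old.*

*(b) Given the earlier virtual path, the path in stage $t$ has a density $\Lambda_t$ under $\mathbb Q$ relative to $\mathbb P$. Call the stage typical if $|\Lambda_t-1|\le C_0\sqrt{Lg_t/D}$. Under either law, it is atypical with conditional probability at most $C_0\tau$.*

*(c) A stage causes derailment with conditional probability at most $n^3C_0\tau$. This probability is zero if $g_t=0$ or the stage starts in $\top$ or $\bot$. The real payoff is at least $\mathbb Q(\text{reach }\top)-\Pr(\text{derail})$.*

*Proof* (a) Suppose $z_i$, from stage $t$, is consulted for $w_p$. It is computed from real states up to the end of a chunk $w_e$ with $0\le e-i\le\max(g_t-1,0)$. By (3), all of stage $t+1$ precedes $w_p$. The number of real letters between $w_e$ and $w_p$ is therefore at least
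$$K-2b\max(g_t-1,0)+4bg_{t+1}\ge K'.$$

(b) If $g_t=0$, then $\Lambda_t=1$. Otherwise let $m=D/g_t$. By (3), the blocks $v_1,\dots,v_m$ are determined by the earlier path. Let $Z_i$ be the ratio of $Q_{v_i}$ to $P_{v_i}$ at the endpoints of block $i$. Then
$$\Lambda_t=\frac1m\sum_{i=1}^mZ_i .$$
Each $Z_i$ lies in $[0,C_0]$ and has conditional mean 1 under $\mathbb P$. The Azuma–Hoeffding inequality [11] gives $\mathbb P(|\Lambda_t-1|>x)\le2\exp(-2mx^2/C_0^2)$. The stage is thus atypical with $\mathbb P$-probability at most $2e^{-2L}\le\tau$. Since $\Lambda_t\le C_0$, the $\mathbb Q$-probability is at most $C_0\tau$.

(c) The bound comes from Lemma 2, and no mismatch can occur from an absorbing state. Without derailment, the real and virtual states agree at every stage boundary. □

### A.4 The optimal value stays near few levels

For a position $X$, let $\sigma_i(X)=\mathbb E|W_i-W_0|$ under $\pi$ started at $X$. Since $(W_i)$ is a martingale, this is nondecreasing in $i$.

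**Lemma 4** *There are a set $\mathcal L\subset[0,1]$ with $|\mathcal L|\le(L+1)^n$ and a moderate $\Gamma\ge1$ such that every position $X$ satisfies*
$$\operatorname{dist}(U(X),\mathcal L)\le\Gamma\,(\sigma_M(X)+\tau).$$

*Proof* For $X=(s,q)$, let $\mu_X$ be row $s$ of $P_q$. For each vector type that occurs among the $\mu_X$, put into $\mathcal L$ the least value of $U$ at a position with that type.

Let $g_*=D/m_*$, a power of two that is at least $N$. Let $g=\lfloor g_*/N\rfloor\ge g_*/(2N)$ and $M_1=(9+L)D$. Call a position *good* if its list splits into sublists as $q'xy$, where $P_x$ and $P_{xy}$ have the same type and $y$ has between $g$ and $g_*$ chunks.

*Step 1: good positions.* Let $G=(s,q'xy)$ be good, and let $X$ be any position such that $\mu_X$ and $\mu_G$ have the same type. We construct a strategy from $X$ that imitates $\pi$ from $G$.

Let $\nu$ be row $s$ of $P_{q'x}$. Then
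$$\mu_X\le2\mu_G+\tau\mathbf 1\le4\nu+3\tau\mathbf 1 .$$
By (4), some distribution $\nu'\le5\nu$ is within total variation $4n\tau$ of $\mu_X$. Apply Lemma 2 to $y$ with $\lambda=16m_*N$. This gives $Q_y\le C_1P_y$ and $|y^+|\ge16m_*Ngb\ge8Db>K$.

From $X$, the agent first appends $y^+$. It then emulates $\pi$ from $G$ with the schedule
$$g_*,\ g_*/2,\ g_*/4,\ \dots,\ 1,\ 0,\ 0,\ \dots,$$
which has at most $L$ nonzero terms. The virtual states along the initial list $q'xy$ are produced as follows.

- The state after $q'x$ has law $\nu'$ and is maximally coupled with the real state after the list of $X$.
- The state after $y$ is drawn from $Q_y$ and is maximally coupled with the real state after $y^+$.
- The remaining states are drawn by bridging.

A failed coupling counts as derailment.

We check that this is a legal strategy of the game. Every word sent has length at least $b$, and can be cut into chunks. The virtual states in $q'x$ are needed only after $y^+$ has been appended, when the real state they use is at least $K$ letters old. By (3), those in $y$ are needed only after stage 1 has been appended. The end of $y^+$ is then at least $K-2bg_*+4bg_*\ge K$ letters old. All later states are covered by Lemma 3(a) with $K'=K$.

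The density of the virtual path is at most $5C_1\prod_t\Lambda_t$. We have $C_0\sqrt{Lg_*/D}\le1/4$. If every stage is typical, the density is therefore at most
$$5C_1\exp\Big(\tfrac14\sum_{i\ge0}2^{-i/2}\Big)\le15C_1 .$$
After index $M_1$, the transition laws under $\mathbb Q$ and $\mathbb P$ agree. Consequently,
$$\mathbb Q(\text{reach }\top)=\mathbb E_{\mathbb Q}W_{M_1}\ge U(G)-15C_1\sigma_{M_1}(G)-LC_0\tau .$$
Derailment has probability at most $(4n+n^3C_1+Ln^3C_0)\tau$. Hence $U(X)\ge U(G)-15C_1\sigma_{M_1}(G)-\Gamma_1\tau$ for a moderate $\Gamma_1$. Choosing $X$ to minimize $U$ within its type gives
$$\operatorname{dist}(U(G),\mathcal L)\le15C_1\sigma_{M_1}(G)+\Gamma_1\tau.\tag{5}$$

*Step 2: all positions.* Run $\pi$ from an arbitrary position $X$. Consider the lists formed by the first $0,g,2g,\dots,Ng$ appended chunks. Stop as soon as one of them is completed and its matrix repeats the type of an earlier one.

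At most $Ng\le g_*\le D$ chunks have been appended. Their total length is less than $K$, so none of them has been executed. The current position $G$ is therefore good, and at most $9D\le M-M_1$ executions have occurred.

Write $\sigma=\sigma_M(X)$. By optional stopping, $U(G)$ is the conditional expectation of $W_M$ at this time. It follows that
$$\mathbb E|U(G)-U(X)|\le\sigma,\qquad \mathbb E\,\sigma_{M_1}(G)\le\mathbb E|W_M-U(G)|\le2\sigma .$$
Averaging (5) now gives $\operatorname{dist}(U(X),\mathcal L)\le(1+30C_1)\sigma+\Gamma_1\tau$. □

### A.5 Bounding the total loss

Emulate $\pi_0$ with $g_t=1$ for every $t$. Lemma 3(a) applies with $K'=K+4b\ge k+j$. Insertions only postpone letters, and by Lemma 2(b) they need no knowledge of later letters. No preamble state is therefore used too early. The emulator is thus a policy of the kind that defines $V_{k+j}$.

Each stage contains at least $D/2$ unchanged chunks. By (1), the expected number of stages that start unabsorbed under $\mathbb Q$ is at most $T=1+2H/(Db)$. Our parameters satisfy
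$$\tau T\le32j/k,\qquad D^{-1/2}\le4\sqrt{Nj/k}.\tag{6}$$

Define
$$\xi=20LC_0\sqrt{L/D},\qquad\theta=10LC_0\tau,\qquad\Phi=L|\mathcal L|,\qquad\kappa=128\Gamma\xi .$$
We may assume $\kappa\Phi\le1$, since otherwise $D$ is moderate, and hence so is $k/j$. In particular, $\kappa\le1$ and $\xi\le1/2$.

Group the stages into *epochs* of $10L$ stages, that is, $M$ chunks. If all stages of an epoch are typical, its conditional density lies in $[1-\xi,1+\xi]$. This fails with probability at most $\theta$ under either law. Given the path before the epoch, every function $Y$ of the epoch's path with $|Y|\le1$ therefore satisfies
$$|\mathbb E_{\mathbb Q}Y-\mathbb E_{\mathbb P}Y|\le\xi\,\mathbb E_{\mathbb P}|Y|+2\theta.\tag{7}$$

By the end of the first epoch, $\pi_0$ has switched to $\pi$. Lemma 1 and (7) give
$$\mathbb E_{\mathbb Q}W_M\ge V_k-\xi-2\theta.\tag{8}$$

Now condition on the path before a later epoch. Let $X$ be its initial position, let $x=U(X)$ and $\sigma=\sigma_M(X)$, and let $\Delta$ be the change in $W$ over the epoch. Since $\mathbb E_{\mathbb P}\Delta=0$ and $\mathbb E_{\mathbb P}|\Delta|=\sigma$, (7) gives
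$$|\mathbb E_{\mathbb Q}\Delta|\le\xi\sigma+2\theta,\qquad\mathbb E_{\mathbb Q}|\Delta|\ge\sigma/2-2\theta.\tag{9}$$

Define $f$ by $f(0)=f'(0)=0$ and $f''(y)=1/(|y|+\tau)$. Let
$$\phi(y)=\sum_{l\in\mathcal L}f(y-l).$$
On $[-1,1]$ we have $|f'|\le\ln(1+1/\tau)\le L$. Hence $0\le\phi\le\Phi$ and $|\phi'|\le\Phi$ on $[0,1]$.

Put $a=2\Gamma(\sigma+\tau)$ and $u=1/(8\Gamma)$. By Lemma 4, $\phi''\ge1/(a+|\Delta|)$ between $x$ and $x+\Delta$. Thus
$$\phi(x+\Delta)-\phi(x)-\phi'(x)\Delta\ \ge\ \frac{\Delta^2}{2(a+|\Delta|)}\ \ge\ \frac{u|\Delta|-u^2a}{2}.$$
The last step uses $\Delta^2/(a+|\Delta|)\ge2u|\Delta|-u^2(a+|\Delta|)$ and $u\le1$. By (9), the $\mathbb Q$-expectation of the right-hand side is at least $\sigma/(64\Gamma)-\theta$.

Let $F(y)=y+\kappa\phi(y)$, so that $|F'|\le2$. The gain from convexity cancels the drift:
$$\mathbb E_{\mathbb Q}[F(x+\Delta)-F(x)]\ge-2(\xi\sigma+2\theta)+\kappa\Big(\frac{\sigma}{64\Gamma}-\theta\Big)\ge-5\theta .$$

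An epoch that starts absorbed has $\Delta=0$, and the expected number of other epochs is at most $T$. Under $\mathbb Q$, $W_i$ converges almost surely to the indicator of reaching $\top$. Summing over epochs and using (8),
$$\mathbb Q(\text{reach }\top)\ge V_k-\xi-2\theta-5\theta T-\kappa\Phi .$$
By Lemma 3(c), derailment has probability at most $n^3C_0\tau T$. Therefore
$$V_k-V_{k+j}\le\kappa\Phi+\xi+7\theta T+n^3C_0\tau T .$$
By (6), the first two terms are moderate multiples of $\sqrt{j/k}$, and the last two are moderate multiples of $j/k\le\sqrt{j/k}$. □

## B Appendix: Proof of Theorem 4

Håstad [10] proved that, given a system of linear equations modulo 2, it is NP-hard to distinguish whether the largest satisfiable fraction of equations is at least $0.99$ or at most $0.51$. Take such a system in variables $x_1,\dots,x_m$, and let $\alpha$ be that fraction.

We build a layered CDMDP with actions $\{0,1\}$, delay $k=m+1$ and horizon $H=100(m+3)$.

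1. The first transition picks a uniform equation $e$ and a uniform bit $u$, and enters state $(1,e,u)$.
2. The second picks another uniform bit $v$ and enters $(2,e,u,v)$.
3. At times $t=2,\dots,m+1$, the state advances one layer. Its two bits are swapped exactly when the action is 1 and $x_{t-1}$ occurs in $e$.
4. At time $m+2$, the action is a guess. It is compared with the first bit if the right-hand side of $e$ is 0, and with the second bit otherwise. A correct guess leads to an absorbing state with reward 1, and an incorrect guess to an absorbing state with reward 0.

All other rewards are 0.

The actions at times $2,\dots,m+1$ are chosen before any random outcome is seen, and they define an assignment. At time $m+2$, the agent knows $e$ and $u$ but not $v$. The tested bit is $u$ if the assignment satisfies $e$, and $v$ otherwise. Hence
$$V_k=\gamma^{m+3}\,\frac{1+\alpha}{2}.$$
Since $\gamma^{m+3}\ge0.99$, the two cases give $V_k\ge0.985$ and $V_k\le0.755$. An estimate within $1/10$ distinguishes them.

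It remains to count beliefs. Swapping preserves the uniform distribution on pairs of bits, so every reachable belief is one of the following:

- a point mass, of which there are $|S|$;
- a distribution with a fixed layer and equation, one fixed bit and one uniform bit, of which there are at most $|S|$;
- the uniform distribution on a layer or on the two absorbing states, of which there are $m+3\le|S|$.

The total is at most $3|S|$. □
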